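\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vF}{\mathbf{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hF}{\widehat{\mathcal{F}}}
\newcommand{\rT}{\mathrm{T}}

\title{Free Energy Growth in Robust MPPI:\\ A Short Proof of the Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the free energy growth bound of Gandhi, Vlahov, Gibson, Williams and Theodorou for Robust Model Predictive Path Integral control (RMPPI). The hypotheses are those of the original argument: Lipschitz costs, exponential tracking, nearest-candidate selection of nominal states below a free energy threshold, and almost surely bounded estimation errors. The printed statement needs two corrections, a dropped disturbance term and a shifted time index, and we show that it is false if either is omitted. Our proof compares the Monte Carlo estimates directly, sample by sample, and uses no change of measure. When the real and nominal estimates share their weights, it also shows that the bound on the next real estimate holds for every sample size, with no error hypothesis and no sampling error term. When each estimate has its own likelihood ratio, the error hypothesis forces the feedback to vanish along the rollouts, and the bound can fail if that hypothesis holds only with high probability.
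\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ampling-based} controllers can fail when a disturbance carries the system away from the trajectory around which they sample. RMPPI \cite{rmppi} guards against this by keeping a nominal state whose estimated free energy is below a threshold $\alpha$, and by steering the real system toward it. Its main guarantee \cite[Lemma~3]{rmppi} limits the increase $\Delta$ of the real system's estimated free energy over one control step:
\begin{equation}
\Delta\le(\alpha-\hF_0^*)+2E+C D_{\vF}. \label{eq:target}
\end{equation}
Here $\hF_0^*$ is the current nominal estimate, $E$ bounds the estimation error, $C$ depends on the costs and the tracking rate, and $D_{\vF}$ bounds the distance from the next real state to the current nominal state.

The original proof changes measure, compares two exact free energies, and carries the comparison over to their estimates through a decomposition into bias and fluctuation. We compare the estimates themselves, which are finite sums. This note makes three contributions.

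\noindent\textbf{1.)} We prove \eqref{eq:target}, with its first term halved, by applying one elementary inequality three times. We assume Lipschitz costs, exponential tracking, the nominal selection rule and almost surely bounded errors, as the original argument does. Two slips in the printed statement are corrected to match what that argument uses.

\noindent\textbf{2.)} When the real and nominal estimates share their weights, we show that the next real estimate is at most $\alpha+CD_{\vF}$, with no hypothesis on the errors. The original proof reaches $\alpha+2E+CD_{\vF}$.

\noindent\textbf{3.)} We show by example that both corrections are necessary, so the statement exactly as printed cannot be proved. We also show that, with separate weights, a high-probability error bound is not enough.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} sets out the hypotheses. Section~\ref{sec:bound} contains the whole proof. Section~\ref{sec:results} gives the examples, which the proof does not use.

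\section{Related Works}
\label{sec:related}
RMPPI builds on information theoretic MPPI \cite{mppi} and Tube-MPPI \cite{tube}. The only earlier proof of \eqref{eq:target} that we know is in \cite{rmppi}. A variant for barrier states \cite{sais} changes the estimate of the path cost, includes the disturbance term, and refers to \cite{rmppi} for the rest. From \cite{rmppi} we keep the geometric series for the path cost, the use of monotonicity, and the triangle inequality for the next state. Order-preserving maps that commute with adding constants are nonexpansive in the supremum norm \cite{ct}, and Lemma~\ref{lem:batch} is an instance of this classical fact. A related sample-level estimate, for the normalized MPPI weights, appears in \cite{yoon}. What we add is the direct comparison of the two RMPPI estimates, an averaging step that produces the first term of \eqref{eq:target}, and the treatment of the weights. Recent finite-sample error bounds for MPPI \cite{lei,fiedler} are not needed here.

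\section{Mathematical Background}
\label{sec:background}
Let $\vF$ be the one-step map of the model, as in the proof in \cite{rmppi}. All maps are measurable. In one control step the nominal state moves from $\vx_0^*$ to $\vx_1^*$, and the real state moves from $\vx_0$ to
\[
\vx_1=\vF(\vx_0,\vu)+\vw,\qquad \|\vw\|\le D.
\]
A path $\vy_0,\dots,\vy_T$ has cost $S=\phi(\vy_T)+\sum_{t<T}q(\vy_t)$. For $\lambda>0$ the free energy is $\cF(\vx)=-\lambda\log\mathbb{E}\,e^{-S/\lambda}$, where the path starts at $\vx$ and is driven by independent $\mathcal{N}(0,\Sigma)$ inputs, with $\Sigma$ positive definite.

\noindent\textbf{Augmented Sampling:} A \emph{rollout} from a pair $(\vx,\vz)$ starts at $\vy_0=\vx$ and $\vy_0^*=\vz$. Given controls $U=(\vu_t)$ and fresh independent noises $\epsilon_t\sim\mathcal{N}(0,\Sigma)$, it follows
\begin{align*}
\vy_{t+1}&=\vF(\vy_t,\vu_t+k_t+\epsilon_t),\qquad k_t=k(\vy_t,\vy_t^*),\\
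\vy^*_{t+1}&=\vF(\vy^*_t,\vu_t+\epsilon_t),
\end{align*}
where $k$ is the tracking controller \cite[Algorithm~1]{rmppi}. Its two paths have costs $S$ and $S^*$. A \emph{batch} of $N$ independent rollouts gives a real estimate at $\vx$ and a nominal estimate at $\vz$:
\begin{equation}
\begin{aligned}
\hF&=-\lambda\log\frac1N\sum_{n=1}^N\omega_n e^{-S_n/\lambda},\\
\hF^*&=-\lambda\log\frac1N\sum_{n=1}^N\omega^*_n e^{-S^*_n/\lambda}.
\end{aligned}\label{eq:est}
\end{equation}
For $j=0,1$, let $\hF_j$ and $\hF_j^*$ be the estimates of the batch from $(\vx_j,\vx_j^*)$. The growth is $\Delta=\hF_1-\hF_0$.

\noindent\textbf{Weights:} Two conventions occur in \cite{rmppi}, and we cover both. The weights are \emph{separate} if
\begin{equation}
\log\omega=-\frac c2\sum_{t<T}(\vu_t+k_t)^\rT\Sigma^{-1}(\vu_t+k_t+2\epsilon_t) \label{eq:weight}
\end{equation}
and $\omega^*$ is the same expression with $k_t=0$. Here $c=1$ gives the likelihood ratios, and $0<c<1$ gives the smoothed weights in the pseudocode of \cite{rmppi}. The weights are \emph{shared} if $\omega_n=\omega_n^*>0$, whatever their values. The derivation of \cite[Eq.~(18)]{rmppi} follows this second convention, since it uses the real system's likelihood ratio for both systems.

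\noindent\textbf{Hypotheses:}
\begin{itemize}
\item[H1.] The costs $q$ and $\phi$ are Lipschitz with constants $L_q$ and $L_\phi$. For some $\gamma\in(0,1)$, rollouts from any pair $(\vx,\vz)$ satisfy $\|\vy_t-\vy_t^*\|\le\gamma^t\|\vx-\vz\|$.
\item[H2.] $\hF_0^*\le\alpha$, $\hF_1^*\le\alpha$, and $\|\vx_1-\vx_1^*\|\le\|\vx_1-\vx_0^*\|$.
\item[H3.] There are constants $B$ and $E$ such that any estimate at a state $\vx$, real or nominal, lies almost surely within $E$ of $\cF(\vx)-B$.
\end{itemize}
H2 is used in and just after \cite[Eqs.~(21)--(23)]{rmppi}. Its last part holds when $\vx_1^*$ is the feasible candidate nearest to $\vx_1$ and $\vx_0^*$ is a feasible candidate. H3 is the error model \cite[Eqs.~(19), (20)]{rmppi}, with $B=e_M^B$ and $E=E_M^V$. The constants in \eqref{eq:target} are
\begin{align*}
C&=L_\phi\gamma^T+L_q\frac{1-\gamma^T}{1-\gamma},\\
D_{\vF}&=\|\vF(\vx_0,\vu)-\vx_0\|+\|\vx_0^*-\vx_0\|+D.
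\end{align*}

\noindent\textbf{Two Corrections:} First, the printed $D_{\vF}$ lacks the summand $D$. The proof in \cite{rmppi} obtains this term and then drops it, and \cite{sais} restores it. Second, the printed tracking condition \cite[Eq.~(9)]{rmppi} pairs $\gamma^t$ with time $t+1$. The geometric series in that paper pairs it with time $t$, as H1 does.

\section{Theoretical Bound for Robust MPPI}
\label{sec:bound}
For shared weights the proof consists of Lemmas~\ref{lem:batch} and~\ref{lem:main}. Lemma~\ref{lem:weights} serves only to reduce separate weights to that case.

\noindent\textbf{Comparison Within a Batch:} The two estimates of a batch are close to each other, however inaccurate each may be.

\begin{lemma}\label{lem:batch}
Under H1, a batch from $(\vx,\vz)$ with shared weights satisfies $|\hF-\hF^*|\le C\|\vx-\vz\|$.
\end{lemma}
\begin{proof}
Put $\delta=C\|\vx-\vz\|$. By H1, every rollout has
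\begin{equation}
|S-S^*|\le\Big(L_\phi\gamma^T+L_q\sum_{t<T}\gamma^t\Big)\|\vx-\vz\|=\delta. \label{eq:path}
\end{equation}
Corresponding terms of the two sums in \eqref{eq:est} therefore have ratio in $[e^{-\delta/\lambda},e^{\delta/\lambda}]$. So do the sums. Take logarithms.
\end{proof}

\noindent\textbf{Importance Sampling Weights:} The original proof uses one weight for both systems without justification. Its error hypothesis supplies one.

\begin{lemma}\label{lem:weights}
Under H1 and H3 with separate weights, almost surely $k_t=0$ for all $t<T$, and hence $\omega=\omega^*$.
\end{lemma}
\begin{proof}
The estimate $\hF$ lies between the least and the greatest of $N$ independent copies of $Y=S-\lambda\log\omega$. If $Y$ fell on one side of the interval in H3 with positive probability, then so would all $N$ copies together, and hence $\hF$. Thus $Y$ is almost surely bounded by a constant, and likewise $S^*-\lambda\log\omega^*$. By \eqref{eq:path}, which does not involve the weights, so is
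\[
\frac1c\log\frac{\omega^*}{\omega}=\sum_{t<T}k_t^\rT\Sigma^{-1}\big(\vu_t+\tfrac12k_t+\epsilon_t\big).
\]
Suppose that $t$ is the last index with $\Pr(k_t\ne0)>0$. Condition on $\epsilon_0,\dots,\epsilon_{t-1}$, which determine $k_0,\dots,k_t$. The sum is then Gaussian with variance $k_t^\rT\Sigma^{-1}k_t$, so it is unbounded whenever $k_t\neq0$. This is a contradiction.
\end{proof}

\noindent\textbf{Bounding Free Energy Growth:} The main result follows from Lemma~\ref{lem:batch} at the three pairs $(\vx_1,\vx_1^*)$, $(\vx_0,\vx_0^*)$ and $(\vx_1,\vx_0)$.

\begin{lemma}\label{lem:main}
Assume H1 and H2.

(a) With shared weights, for every $N$ and every outcome of the noise,
\begin{equation}
\Delta\le(\alpha-\hF_0)+CD_{\vF}. \label{eq:a}
\end{equation}

(b) Assume also H3. With shared or separate weights, almost surely \eqref{eq:a} holds and
\begin{equation}
\Delta\le\tfrac12(\alpha-\hF_0^*)+2E+CD_{\vF}. \label{eq:b}
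\end{equation}
In particular, \eqref{eq:target} holds almost surely.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:weights}, we may take the weights to be shared in (b) as well. Put $r=\|\vx_0-\vx_0^*\|$ and $s=\|\vx_1-\vx_0\|$. H2 and the triangle inequality give $\|\vx_1-\vx_1^*\|\le r+s\le D_{\vF}$. Lemma~\ref{lem:batch} then gives
\[
\hF_1\le\alpha+C(r+s),\qquad \hF_0\ge\hF_0^*-Cr.
\]
The first inequality proves \eqref{eq:a}, and the two together give
\begin{equation}
\Delta\le(\alpha-\hF_0^*)+C(2r+s). \label{eq:one}
\end{equation}
Now consider a batch from $(\vx_1,\vx_0)$. Its two estimates differ by at most $Cs$, by Lemma~\ref{lem:batch}. They lie within $2E$ of $\hF_1$ and $\hF_0$ respectively, by H3. Hence
\begin{equation}
\Delta\le4E+Cs. \label{eq:two}
\end{equation}
Averaging \eqref{eq:one} and \eqref{eq:two} gives \eqref{eq:b}. This implies \eqref{eq:target} because $\hF_0^*\le\alpha$.
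\end{proof}

The third batch appears only in the proof, and the controller does not compute it. The last step in \cite{rmppi} subtracts $\hF_0$ from $\hF_1\le\alpha+2E+CD_{\vF}$. That yields the term $\alpha-\hF_0$, whereas the statement there has $\alpha-\hF_0^*$. Lemma~\ref{lem:main} proves both versions, the former without $2E$ and the latter with its first term halved.

\section{Results}
\label{sec:results}
The following examples show that the corrections and the almost sure form of H3 are needed. Each has $U=0$, $\vu=0$ and $\vx_0=\vx_0^*=\vx_1^*=0$, and uses the weights \eqref{eq:weight} with $c=1$. In the first two, $k=0$, so all weights equal $1$ and the two conventions agree.

\noindent\textbf{The Disturbance Term:} Take the scalar system $\vF(x,v)=\gamma x$ with $q(x)=L_q|x|$ and $\phi(x)=L_\phi|x|$. Every estimate at $x$ equals $\cF(x)=C|x|$, so H1--H3 hold with $B=E=0$ and any $\alpha>0$. The disturbance $w=D$ gives $\Delta=CD$. Without $D$, the right side of \eqref{eq:target} is $\alpha$, and the bound fails whenever $\alpha<CD$. With $D$, both \eqref{eq:a} and \eqref{eq:b} become equalities as $\alpha\downarrow0$, so $C$ cannot be reduced.

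\noindent\textbf{The Time Index:} In the Euclidean plane take $\vF((a,b),v)=(b,0)$, $T=1$, $q=0$ and $\phi(a,b)=|a|$. The tracking error does not grow in the first step and is zero after the second. The printed tracking condition therefore holds for every $\gamma$, and $C=\gamma$. Every estimate at $(a,b)$ equals $\cF(a,b)=|b|$, so $E=0$. The disturbance $\vw=(0,D)$ gives $\Delta=D$, which exceeds the bound $\alpha+\gamma D$ for small $\alpha$.

\noindent\textbf{The Error Hypothesis:} H3 is restrictive. With separate weights it excludes active feedback, by Lemma~\ref{lem:weights}. With shared weights feedback is allowed, but the estimates need not both converge to $\cF$, so $E$ need not tend to zero as $N$ grows. Part (a) of Lemma~\ref{lem:main} does not depend on H3.

For separate weights, it is not enough that H3 holds with high probability. Take $\vF(x,v)=x+v$, $T=1$, $q=0$, $\phi(x)=|x|$ and $\lambda=\Sigma=\alpha=1$. The feedback $k(y,y^*)=-(y-y^*)/2$ satisfies H1 with $\gamma=C=1/2$. Let $w=D=10$. Jensen's inequality and $|y|\ge y$ give
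\[
0\le\cF(0)\le\mathbb{E}|\epsilon|<0.8,\quad
\cF(10)\ge-\log\mathbb{E}\,e^{-10-\epsilon}=9.5.
\]
The weights are likelihood ratios, so each estimate converges to $\cF$ at its starting state, by the law of large numbers. With probability tending to one, the estimates of all three batches are thus within $E=0.1$ of their limits. On that event H2 holds and $\Delta\ge8.5$. But $\hF_0^*\ge0$, so the right side of \eqref{eq:target} is at most $1+0.2+5=6.2$.

What \eqref{eq:target} misses here is the control cost of the feedback, and this can be computed from the batch at $(\vx_1,\vx_1^*)$. For arbitrary positive weights, put
\[
\Gamma=\lambda\log\frac{\sum_n\omega_n^*e^{-S_n^*/\lambda}}{\sum_n\omega_ne^{-S_n^*/\lambda}}.
\]
Then $\hF_1^*+\Gamma$ is the nominal estimate recomputed with the weights $\omega_n$. Lemma~\ref{lem:batch} applies to it, so H1 and H2 alone give $\Delta\le(\alpha-\hF_0)+\Gamma+CD_{\vF}$.

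\section{Conclusions}
After two necessary corrections, the RMPPI growth bound follows under H1--H3 from a term-by-term comparison of two finite sums. With shared weights, the bound on the next real estimate needs only H1 and H2. With separate weights and active feedback, H3 cannot hold, and that bound remains valid once the computable term $\Gamma$ is added.

\end{document}
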